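# The Price of an Unknown Noise Distribution in Pricing and Ordering with Unrecorded Spoilage

Claude

*Autonomous unpublished manuscript*

**Abstract.** Keskin, Li, and Song (2022) argue that learning to price and order a perishable product costs regret of order $T^{2/3}$ under nonparametric demand noise and $T^{1/2}$ under parametric noise. Their retailer sees demand, spoilage, and stock in every period, and their $T^{2/3}$ lower bound is borrowed from a larger class of problems. We prove such a gap for a retailer that sees only sales and counts its shelf every $H\ge2$ periods, or never. The benchmark is the best policy that keeps the same records but knows all distributions and change-points.

Given a bound $\bar C$ on the number of change-points, we obtain regret of order $T^{(r+1)/(2r+1)}+\sqrt{\bar CT}$ when the square root of the noise density is $r$-Hölder with bounded support. For parametric noise the order is $\sqrt{(\bar C+1)T}$. The bounds hold up to logarithmic factors for finite $H$. Without counts they hold up to a factor $T^{o(1)}$, provided the first shape parameter of the beta spoilage distribution is not an integer. Demand must have a bounded density, be bounded away from zero, and sometimes fall below the smallest order. Either the price menu must be finite, or the demand link must be analytic and the noise densities of bounded variation.

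Instances with finite menus show that none of the exponents can be improved. Without a bound on smoothness, regret is linear even when the demand curve is known. Our policy is not computationally efficient.

*Key words:* dynamic pricing, perishable inventory, inventory record inaccuracy, censored demand, change-points, minimax regret.

## 1. Introduction

### 1.1. Overview and Practical Motivations

Keskin, Li, and Song (2022), henceforth KLS, model a grocer whose demand curve shifts at unknown times and whose stock spoils at a random rate. In their supermarket data, a parametric noise distribution fits some products but not others. They therefore ask how much profit is lost by not knowing the form of that distribution. Their policies have regret of order $T^{2/3}$ in the nonparametric case and $T^{1/2}$ in the parametric case, up to logarithms.

Their analysis leaves two matters open. First, the evidence for the gap is a lower bound over all Lipschitz reward functions, and these need not arise from an inventory system. Second, the guarantees require lost demand and spoiled quantities to be observed. A cash register records neither. KLS study censoring numerically and leave its theory to future work.

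We show that these two matters are connected. Suppose a store stocks 50 kilograms of tomatoes and sells 31. Perhaps shoppers wanted 31 kilograms and good stock remains. Perhaps only 31 kilograms were fit to sell and nothing remains. By Bayes' rule,

$$
\frac{\mathbb P(\text{sold out}\mid \text{sales}=s)}{\mathbb P(\text{stock remains}\mid \text{sales}=s)}
=\frac{\text{hazard rate of saleable stock at }s}{\text{hazard rate of demand at }s}. \tag{1}
$$

Tomorrow's best order thus depends on the demand *density* at today's sales. The usual newsvendor calculation needs only the distribution function, which is much easier to learn.

### 1.2. Main Contributions and Qualitative Insights

**1.2.1. A gap between parametric and nonparametric noise.** Suppose the shelf is counted every $H\ge2$ periods, or never. For every beta spoilage distribution, we construct an instance with one price and two order sizes in which noise of smoothness $r$ forces regret of order $T^{(r+1)/(2r+1)}$. At $r=1$ this is the rate $T^{2/3}$ that KLS proposed. If only a bound on the density is known, regret is linear. By contrast, with full observations KLS obtain sublinear regret without any smoothness.

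**1.2.2. Matching upper bounds with hidden stock.** We attain these exponents when the demand curve, its change-points, the noise distribution, and the spoilage parameters are all unknown. The benchmark solves a partially observed control problem and anticipates every change. The bounds hold under Assumptions 1–3 of §2, which are the conditions listed in the abstract. They lose logarithmic factors when $H<\infty$ and a factor $T^{o(1)}$ when $H=\infty$. The main step shows that errors in the inferred stock do not compound enough to change the exponent.

**1.2.3. The noise distribution is paid for once.** In our bound, the nonparametric term and the change-point term add. At $r=1$, as many as $T^{1/3}$ changes leave the rate $T^{2/3}$ intact, and their number need not be known. The changes need no minimum size or spacing.

### 1.3. Related Literature

Chen et al. (2021, 2024) and Han et al. (2026) study learning to price and order from censored sales. Zhang et al. (2026) study pricing with adversarial stock levels. Changing environments are treated by Besbes and Zeevi (2011), Keskin and Zeevi (2017), and Jiang and Zhao (2026) for pricing, and by Amiri et al. (2026) for ordering. Wherever these models include stock, the retailer knows how much it has. Wei and Luo (2021) give a general reduction that adapts to any number of changes. We do not obtain that degree of adaptivity.

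Hidden stock is the subject of the literature on inventory record inaccuracy. DeHoratius et al. (2008) and Bensoussan et al. (2016) develop filters and replenishment policies for given distributions. Mersereau (2015) shows that ignoring stock uncertainty biases demand estimates. We know of no published regret bound against the optimal policy of such a system. General results for partially observed systems, such as Liu et al. (2023), assume finite rank and a well-conditioned observation map. Neither assumption is available here.

Our policy adapts the optimistic posterior sampling of Zhang (2022) and Agarwal and Zhang (2022), including their decoupling strategy, with the switching prior of Herbster and Warmuth (1998). We also use the trace inequality of Russo and Van Roy (2016) and a harmonic-sum bound familiar from one-sided feedback (see Han et al. 2020). Lemma A.2 is an instance of Ehrling's compactness lemma. The lower bound uses Assouad's hypercube, and its exponent is the one for bandits with a scalar covariate (Rigollet and Zeevi 2010). The ingredients specific to this paper are Propositions 3 and 6.

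**Table 1. Relation to the closest work**

| | Regret bound | Pricing | Changing demand | Censoring | Hidden stock |
|---|---|---|---|---|---|
| This paper | ✓ | ✓ | ✓ | ✓ | ✓ |
| KLS | ✓ | ✓ | ✓ | numerical | |
| Chen et al. (2024) | ✓ | ✓ | | ✓ | |
| Amiri et al. (2026) | ✓ | | ✓ | ✓ | |
| Bensoussan et al. (2016) | | | | ✓ | ✓ |

**Organization of the paper.** Section 2 gives the model and §3 the policy. The theorems are in §4, their main steps in §5, and open questions in §6. Appendix A contains the proofs.

## 2. Problem Formulation

### 2.1. Basic Model Elements

We use the demand and spoilage model of KLS. A retailer that does not know its stock cannot choose an order-up-to level, so ours chooses an order quantity. Let $\mathscr P\subset(0,\infty)$ and $\mathscr O\subset[y_{\min},y_{\max}]\subset(0,\infty)$ be compact sets. The initial stock is $x_1=0$. Period $t$ unfolds as follows.

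(a) The retailer picks a price $p_t\in\mathscr P$ and an order $o_t\in\mathscr O$. The shelf then holds $y_t=\min\{x_t+o_t,y_{\max}\}$. Any overflow is wasted.

(b) A fraction $q_t\sim\mathrm{Beta}(\lambda,\nu)$ spoils. The saleable stock is $a_t=U_ty_t$, where $U_t=1-q_t$ has density $\phi_\xi(u)\propto u^{\nu-1}(1-u)^{\lambda-1}$ on $(0,1)$ and $\xi=(\lambda,\nu)$.

(c) Demand is $D_t=g(\alpha_t+\beta_tp_t)+\varepsilon_t$. The link $g$ is known, increasing, and continuously differentiable. The noise $\varepsilon_t$ has mean zero and density $f$.

(d) Sales are $S_t=\min\{D_t,a_t\}$, and $x_{t+1}=a_t-S_t$.

(e) The retailer observes $S_t$. If $t$ is a multiple of $H\in\{1,2,\dots,\infty\}$, it also observes $x_{t+1}$. It observes nothing else.

All the $q_t$ and $\varepsilon_t$ are independent. With known unit costs $c,h,w,b\ge0$, the profit is

$$
\Pi_t=p_tS_t-co_t-hx_{t+1}-w(x_t+o_t-a_t)-b(D_t-S_t).
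$$

The retailer knows compact sets $\Theta\ni\theta_t=(\alpha_t,\beta_t)$ and $\Xi\ni\xi$, with $\Xi\subset(0,\infty)^2$. It also knows a class $\mathscr F\ni f$. The sequence $(\theta_t)$ is deterministic and changes $\mathscr C$ times.

**Assumption 1 (Slow days).** There are known $0<d_0<d_1<y_{\min}$ and $\kappa>0$ such that $\mathbb P(D<d_0)=0$ and $\mathbb P(D\le d_1)\ge\kappa$ for every $\theta\in\Theta$, $f\in\mathscr F$, and $p\in\mathscr P$.

**Assumption 2 (Regularity).** For some $L$ and $\varrho\in(0,1]$, every $f\in\mathscr F$ satisfies $f\le L$ and $\int|f(z-u)-f(z)|\,dz\le L|u|^\varrho$ for all $u$. If $\mathscr P$ is infinite, then $\varrho=1$ and $g$ is real-analytic on an open interval containing all values $\alpha+\beta p$.

**Assumption 3 (No counts).** If $H=\infty$, then $\lambda$ is not an integer for any $\xi\in\Xi$.

Assumption 2 allows linear, exponential, and logistic links. Assumption 3 allows the value $\lambda=0.4$ calibrated by KLS.

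### 2.2. Admissible Policies and Performance Metric

An admissible policy chooses $(p_t,o_t)$ from past observations, possibly at random. Let $\mathrm{OPT}$ be the supremum of $\mathbb E\sum_{t\le T}\Pi_t$ over admissible policies in the true environment. This benchmark can use the knowledge of $f$, $\xi$, and the entire sequence $(\theta_t)$. The regret of a policy is

$$
\Delta(T)=\mathrm{OPT}-\mathbb E\sum_{t\le T}\Pi_t .
$$

Write $\|\cdot\|$ for the $L^1$ norm of a function or the total variation norm of a signed measure. The Hellinger distance is given by $d_H^2(P,Q)=1-\int\sqrt{dP\,dQ}$. It satisfies $2d_H^2\le\|P-Q\|\le2\sqrt2\,d_H$. Let $\mathscr F_\delta\subset\mathscr F$ be a smallest Hellinger $\delta$-net, and put $\mathscr N(\delta)=\log|\mathscr F_\delta|$. We single out two settings.

- **Setting N$_r$** ($r>0$). Each $f\in\mathscr F$ is supported in $[-L,L]$, and $\sqrt f$ has $r$-Hölder norm at most $L$ on $\mathbb R$. Then $\mathscr N(\delta)=O(\delta^{-1/r})$ (Kolmogorov and Tikhomirov 1959). The first sentence of Assumption 2 holds with $\varrho=\min\{r,1\}$ and a larger $L$.
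- **Setting E.** The class $\mathscr F$ is indexed by a compact subset of a Euclidean space, and the indexing is Hölder continuous in $d_H$. Then $\mathscr N(\delta)=O(\log(2/\delta))$. Truncated normal families are an example.

Throughout, $K$ is a positive constant that may change from line to line. It depends only on the known data of the problem, including $H$, and not on $T$ or $\mathscr C$. Likewise, $\Lambda_T$ denotes a factor satisfying

$$
\Lambda_T\le K(\log T)^K\ \text{ if }H<\infty,\qquad
\Lambda_T\le K_\epsilon T^\epsilon\ \text{ for every }\epsilon>0\text{ if }H=\infty .
$$

## 3. Sales-Only Pricing and Ordering (SOPO) Policy

**Episodes.** Sales below $d_0$ prove that the shelf is empty. We end an *episode* after period $t$ if $S_t<d_0$ and, when $H<\infty$, $t$ is a multiple of $H$. Every episode therefore starts in the same known state.

The event $U_t<d_0/y_{\max}$ forces $S_t<d_0$. Hence, given the complete past including all hidden variables,

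$$
\mathbb P(\text{the current episode lasts more than }j\text{ further periods})\le Ke^{-j/K}. \tag{2}
$$

Let $N$ denote the length of an episode. A *plan* $\pi$ is a deterministic rule that maps the observations of the current episode to decisions.

**Models.** A *model* is a triple $M=(\theta,\xi,f)\in\Theta\times\Xi\times\mathscr F$. Let $f_{M,p}$ and $F_{M,p}$ be its demand density and distribution function at price $p$. Censoring can hide the mean of demand, so we use the mean of its lowest $\kappa$-fraction:

$$
m_M(p)=\frac1\kappa\int_0^\kappa F_{M,p}^{-1}(u)\,du=\frac1\kappa\int_0^{d_1}\big(\kappa-F_{M,p}(s)\big)^+ds. \tag{3}
$$

The *adjusted profit* $\Pi_t^M=\Pi_t+b(D_t-m_M(p_t))$ is a bounded function of $(p_t,o_t,x_t,a_t,S_t)$. Under $M$, the conditional mean of the adjustment depends only on $f$. Adjusting by the true model therefore leaves regret unchanged. Define

$$
R_M(\pi)=\mathbb E_M^\pi\sum_{t\le N}\Pi_t^M,\qquad N_M(\pi)=\mathbb E_M^\pi N,\qquad \gamma_M=\sup_\pi\frac{R_M(\pi)}{N_M(\pi)} .
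$$

The *shortfall* of a plan is $G_M(\pi)=\gamma_MN_M(\pi)-R_M(\pi)\ge0$. For each $M$, fix a plan $\pi_M$ with $G_M(\pi_M)\le1/T$, and let $n_M=N_M(\pi_M)\in[1,K]$.

Let $P_M^\pi$ be the law of the observations in one episode. Let $\tilde P_M^\pi$ be the same law when each demand is replaced, independently with probability $1/T$, by a uniform draw from $[d_0,y_{\max}+1]$.

**Scenarios.** Choose grids in $\Theta$ and $\Xi$ with at most $T^K$ points. Make them fine enough that rounding moves $\xi$ by at most $1/T$, and moves each demand density by at most $1/T$ in $L^1$. A *scenario* $\mathbf M=(M_1,\dots,M_T)$ is a sequence of grid models with a common $\xi$ and a common $f\in\mathscr F_\delta$.

Under the prior $\mu_1$, the quantities $f$, $\xi$, and $\theta_1$ are independent and uniform. In each later period, $\theta$ is redrawn uniformly with probability $1/T$.

The policy has two parameters, $\eta,\delta\in(0,1]$. In episode $k$, which starts in period $t_k$, it takes three steps.

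1. **Sampling.** Draw a scenario $\mathbf M$ with probability $Z_k\mu_k(\mathbf M)/n_{M_{t_k}}$, where $Z_k\in[1,K]$ is the normalizing constant.
2. **Execution.** Follow the plan $\pi_k=\pi_{M_{t_k}}$ until the episode ends.
3. **Update.** Let $\mathscr L_k(M)$ be the likelihood of the observed episode under $\tilde P_M^{\pi_k}$. Set
$$
\mu_{k+1}(\mathbf M)\propto\mu_k(\mathbf M)\exp\big(\eta Z_k\gamma_{M_{t_k}}\big)\,\mathscr L_k(M_{t_k})^{1/2}.
$$

The exponential factor favors profitable models and so drives exploration. The division by $n_M$ corrects for the different lengths of episodes.

## 4. Main Results

**Theorem 1.** *Under Assumptions 1–3, for $T\ge3$ the SOPO policy satisfies*

$$
\Delta(T)\le\Lambda_T\left(\frac{\mathscr N(\delta)+T\delta^2+\mathscr C+1}{\eta}+\eta T\right).
$$

*In particular, let $\mathscr C\le\bar C<T$.*

*(a) In Setting N$_r$, the choices $\delta=T^{-r/(2r+1)}$ and $\eta^2=\min\{1,(T^{1/(2r+1)}+\bar C)/T\}$ give*

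$$
\Delta(T)\le\Lambda_T\Big(T^{\frac{r+1}{2r+1}}+\sqrt{\bar CT}\Big).
$$

*(b) In Setting E, the choices $\delta=T^{-1/2}$ and $\eta^2=(\bar C+1)/T$ give $\Delta(T)\le\Lambda_T\sqrt{(\bar C+1)T}$.*

**Theorem 2.** *Fix any $\xi\in(0,\infty)^2$ and $H\in\{2,3,\dots,\infty\}$, and suppose the retailer knows $\xi$. Each statement below holds for all sufficiently large $T$, with a sufficiently large constant $L$, on instances satisfying Assumption 1.*

*(a) There is a problem with one price, two order sizes, and a known constant $\theta$ with the following property. For every $r>0$, every policy has $\Delta(T)\ge T^{(r+1)/(2r+1)}/K$ for some $f$ in Setting N$_r$.*

*(b) In the same problem, every policy has $\Delta(T)\ge T/K$ for some density $f\le L$ supported in $[-L,L]$.*

*(c) There is a problem with two prices, one order size, a linear link, and a known $f$ with $\sqrt f\in C_c^\infty$ with the following property. For $0\le\bar C<T$, every policy has $\Delta(T)\ge\sqrt{(\bar C+1)T}/K$ for some sequence with at most $\bar C$ changes.*

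Thus no exponent in Theorem 1(a) or (b) can be improved over the class of problems it covers. With a bounded number of changes and $H\ge2$, the worst-case exponents are as follows.

| Knowledge of the noise | Regret exponent |
|---|---|
| Parametric family | $1/2$ |
| $\sqrt f$ is $r$-Hölder | $(r+1)/(2r+1)$ |
| $\sqrt f$ is Lipschitz | $2/3$ |
| Only a bound on $f$ and its support | $1$ |

Adding up the stationary rate over $\mathscr C+1$ equal segments would multiply the nonparametric term by $(\mathscr C+1)^{r/(2r+1)}$. Theorem 1(a) avoids this factor because the policy keeps what it has learned about $f$.

## 5. Theoretical Analysis

Let $M_t^*$ be the true model in period $t$. For the analysis, we let the last episode finish under $M_T^*$. Sums over $k$ range over episodes with $t_k\le T$. Assumptions 1–3 are in force in Propositions 1–5.

### 5.1. Reduction to Episodes

The first step replaces the anticipatory benchmark by a sequence of stationary ones.

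**Proposition 1.** *For any policy that follows plan $\pi_k$ in episode $k$,*

$$
\Delta(T)\le\mathbb E\sum_kG_{M^*_{t_k}}(\pi_k)+K(\mathscr C+1).
$$

To compare two models, we measure their disagreement on the demands that the shelf could have served:

$$
X(M',M;\pi)=|\xi'-\xi|+\mathbb E_M^\pi\sum_{t\le N}\int_0^{a_t}\big|f_{M',p_t}(s)-f_{M,p_t}(s)\big|\,ds .
$$

**Proposition 2.** $|R_{M'}(\pi)-R_M(\pi)|+|N_{M'}(\pi)-N_M(\pi)|\le KX(M',M;\pi)$.

### 5.2. What Sales Reveal About the Shelf

The quantity $X$ involves the hidden stock. The next result shows that the observations nevertheless control it.

**Proposition 3.** *For all models $M,M'$ and every plan $\pi$,*

$$
X(M',M;\pi)\le\Lambda_T\big(\|P_{M'}^\pi-P_M^\pi\|+1/T\big).
$$

A wrong belief about stock can mask a wrong belief about demand, which then corrupts the next belief about stock. Direct induction loses a factor in every period. This is harmless between regular counts, but it is too costly when $H=\infty$.

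In that case we use the days of heavy spoilage. Sales below $d_0$ are unaffected by demand, and their distribution determines the distribution of stock. Spoilage also smooths errors in the stock distribution. Together these facts make the error recursion a contraction in every moment of order less than one.

### 5.3. Regret Due to Estimation Errors

The next proposition bounds a model's error under its own plan by its error under an independently drawn plan.

**Proposition 4.** *Fix a model $M$. Let $i,j$ be independent draws from one distribution on finitely many pairs $(M_i,\pi_i)$. Then*

$$
\mathbb E\,X(M_i,M;\pi_i)\le\Lambda_T\Big[\big(\mathbb E\,X(M_i,M;\pi_j)^2\big)^{1/2}+1/T\Big].
$$

Let $P_k$ be the true law of the observations in episode $k$, given the past and $\pi_k$. Conditionally on the past, define

$$
\mathscr G_k=\mathbb E_{\mathbf M\sim\mu_k}\big[\gamma_{M^*_{t_k}}-\gamma_{M_{t_k}}\big],\qquad
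\mathscr D_k=\mathbb E_{\mathbf M\sim\mu_k}\mathbb E_{\pi_k}\,d_H^2\big(\tilde P^{\pi_k}_{M_{t_k}},P_k\big),
$$

where $\mathbf M$ and $\pi_k$ are independent.

**Proposition 5.**

$$
\mathbb E\sum_k\big(\eta Z_k\mathscr G_k+\mathscr D_k/K\big)\le K\big[\mathscr N(\delta)+(T\delta^2+\mathscr C+1)\log T+\eta^2T\big].
$$

### 5.4. Regret Due to Ambiguous Sales

The lower bound rests on an instance in which, for a whole interval of sales values, the odds (1) make two order sizes equally good.

**Proposition 6.** *Fix $\xi$ and $H\ge2$. There are a problem with one price, two order sizes, and $h=w=b=0$, a compact interval $I$, and a demand density $f_0$ with the following properties. Assumption 1 holds, $\sqrt{f_0}\in C_c^\infty$, and $f_0>0$ on $I$. Let $\gamma_0$ be the value of $\gamma_M$ under $f_0$. For every demand density $f$ that agrees with $f_0$ outside $I$,*

$$
\mathrm{OPT}(f)\ge T\Big(\gamma_0+\tfrac1K\|f-f_0\|-K\sup_s|F(s)-F_0(s)|\Big)-K,
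$$

*where $F$ and $F_0$ are the corresponding distribution functions.*

Rapid oscillations in $f$ barely move $F$, yet they help a retailer who knows them to recognize a sell-out. A learner gains from them only after it has estimated them.

## 6. Concluding Remarks

When spoilage goes unrecorded, the noise distribution determines how sales should be read as evidence about stock. In the worst case, its smoothness then sets the regret exponent. Omitting every second count is enough to produce this effect.

The results have limits. The policy enumerates scenarios and solves partially observed planning problems, and its constants are large when heavy spoilage is rare. The lower bounds use finite menus, and particular problems may admit faster rates. Theorem 2 does not address the fully observed model of KLS. We leave open integer $\lambda$ without counts, $r<1$ with a continuum of prices, and optimal adaptation to an arbitrary unknown $\mathscr C$.

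## Appendix A: Proofs of Theoretical Results

We begin with two lemmas.

**Lemma A.1.** *Run one plan under a model $M$ and in a second system. Suppose that in the second system, given the complete past, $q_t$ and $D_t$ are independent, $q_t$ is beta with parameter $\xi'\in\Xi$, and $D_t$ has a density $f'_t$ supported in $[d_0,\infty)$. Put*

$$
x=|\xi-\xi'|+\mathbb E\sum_{t\le N}\int_0^{a_t}|f'_t-f_{M,p_t}|,
$$

*with the expectation taken in the second system. Then the two laws of $(a_t,S_t)_{t\le N}$ differ by at most $Kx$ in norm. For bounded $u$, the two expectations of $\sum_{t\le N}u(p_t,o_t,x_t,a_t,S_t)$ differ by at most $Kx\sup|u|$.*

**Proof.** While the two trajectories agree, they share $p_t$ and $y_t$. Couple their spoilage fractions maximally, which fails with probability at most $K|\xi-\xi'|$. If this succeeds, couple their sales maximally given $a_t$, which fails with probability at most $\int_0^{a_t}|f_t'-f_{M,p_t}|$.

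Summing over periods, some failure occurs with probability at most $Kx$. After a failure, run the systems independently. By (2), each has expected remaining length at most $K$. Q.E.D.

For a signed measure $Y$ on $[y_{\min},y_{\max}]$, define

$$
\mathsf T_\xi Y(a)=\int y^{-1}\phi_\xi(a/y)\,Y(dy).
$$

This operator maps the law of $y_t$ to the density of $a_t$.

**Lemma A.2.** *Suppose $\lambda$ is not an integer for any $\xi\in\Xi$. For every $\epsilon>0$ there is $K_\epsilon$ such that, for all $\xi\in\Xi$ and all $Y$,*

$$
\|\mathsf T_\xi Y\|\le\epsilon\|Y\|+K_\epsilon\int_0^{d_0}|\mathsf T_\xi Y| .
$$

**Proof.** Otherwise there are $\xi_n$ and $Y_n$ with $\|\mathsf T_{\xi_n}Y_n\|=1$, $\|Y_n\|\le1/\epsilon$, and $\int_0^{d_0}|\mathsf T_{\xi_n}Y_n|\to0$. Along a subsequence, $\xi_n\to\xi\in\Xi$ and $Y_n\to Y$ in the weak-* topology.

By Scheffé's lemma, the map $(\xi,y)\mapsto y^{-1}\phi_\xi(\cdot/y)$ is continuous into $L^1$, and hence uniformly continuous. For fixed $\xi$ it is a uniform limit of piecewise linear interpolants in $y$. It follows that $\mathsf T_{\xi_n}Y_n\to\mathsf T_\xi Y$ in $L^1$. Thus $\|\mathsf T_\xi Y\|=1$ and $\mathsf T_\xi Y=0$ on $(0,d_0)$.

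Since $d_0<y_{\min}$, the binomial series gives

$$
\sum_{j\ge0}(-1)^j\binom{\lambda-1}{j}a^j\int y^{-\nu-j}\,Y(dy)=0\qquad\text{for }0<a<d_0 .
$$

No binomial coefficient vanishes, because $\lambda$ is not an integer. So the measure $y^{-\nu}Y(dy)$ annihilates every polynomial in $1/y$. Weierstrass' theorem gives $Y=0$, a contradiction. Q.E.D.

**Proof of Proposition 1.** Given the past and its random seed, any admissible policy acts as a plan $\pi_k$ during episode $k$. Let $j_k\ge1$ be the distance from $t_k$ to the next change-point or to $T+1$, whichever comes first. Put $\vartheta_k=Ke^{-j_k/K}$. Each value of $j_k$ occurs at most $\mathscr C+1$ times, so

$$
\sum_k\vartheta_k\le K(\mathscr C+1). \tag{A.1}
$$

For its first $j_k$ periods, episode $k$ evolves as under $M^*_{t_k}$. By (2), the expected number of later periods is at most $\vartheta_k$, both in the true system and under that model. Therefore

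$$
\Big|\,\mathbb E\sum_{t\le T}\big(\gamma_{M_t^*}-\Pi_t^{M_t^*}\big)-\mathbb E\sum_kG_{M^*_{t_k}}(\pi_k)\Big|\le K(\mathscr C+1).
$$

Since $G\ge0$, no policy has expected adjusted profit above $\sum_t\gamma_{M_t^*}+K(\mathscr C+1)$. Applying the display once more, to the given policy, proves the claim. Q.E.D.

**Proof of Proposition 2.** By (3), $|m_{M'}(p)-m_M(p)|\le K\int_0^{d_1}|f_{M',p}-f_{M,p}|$. Given the past, the event $a_t\ge d_1$ has probability at least $\mathbb P(U_t\ge d_1/y_{\min})\ge1/K$. Hence

$$
\mathbb E_M^\pi\sum_{t\le N}|m_{M'}(p_t)-m_M(p_t)|\le KX(M',M;\pi). \tag{A.2}
$$

Apply Lemma A.1 with $M'$ as the first system and $M$ as the second, taking $u=1$ and $u=\Pi^{M'}$. Then use (A.2) to replace $\Pi^{M'}$ by $\Pi^M$ under $M$. Q.E.D.

**Proof of Proposition 3.** Write $\mathscr E=\|P_{M'}^\pi-P_M^\pi\|$. Primes refer to $M'$.

*Step 1: The spoilage parameters.* In the first period $y_1$ is known, and below $d_0$ the law of $S_1$ agrees with that of $U_1y_1$. With $u_0=d_0/y_{\max}$, this gives $\int_0^{u_0}|\phi_\xi-\phi_{\xi'}|\le\mathscr E$.

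On $[u_0/2,u_0]$ both densities are bounded below, and

$$
\log\phi_\xi(u)-\log\phi_{\xi'}(u)=(\nu-\nu')\log u+(\lambda-\lambda')\log(1-u)+\text{constant}.
$$

The functions $1$, $\log u$, and $\log(1-u)$ are linearly independent there, so $|\xi-\xi'|\le K\mathscr E$.

By Lemma A.1, replacing $\xi'$ by $\xi$ moves $P_{M'}^\pi$ by at most $K\mathscr E$. It does not affect the second term of $X$. We may therefore assume $\xi'=\xi$.

*Step 2: One period.* Let $\mathfrak m_t$ be the sum of the two laws of the history observed before period $t$, each restricted to $\{N\ge t\}$. By (2), $\|\mathfrak m_t\|\le Ke^{-t/K}$.

Write the two joint laws of the history and $a_t$ as $\rho(a)\,da\,d\mathfrak m_t$ and $\rho'(a)\,da\,d\mathfrak m_t$. For almost every history, $\int\rho+\int\rho'=1$. Fix such a history. It determines the price, so in this proof $f,f'$ and $F,F'$ denote the two demand densities and distribution functions at that price.

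Write $\bar F=1-F$ and $\bar\rho(s)=\int_s^\infty\rho$. The two sales densities and a hybrid are

$$
\sigma=f\bar\rho+\rho\bar F,\qquad\sigma'=f'\bar\rho'+\rho'\bar F',\qquad\sigma''=f'\bar\rho+\rho\bar F' .
$$

Put $\ell=\|\sigma-\sigma'\|\le1$, $e=\|\rho-\rho'\|\le1$, and $\zeta=\ell+e$.

The densities $\sigma''$ and $\sigma'$ are the images of $\rho$ and $\rho'$ under the same Markov kernel. Hence $\|\sigma-\sigma''\|\le\zeta$. Moreover,

$$
\int_s^\infty(\sigma-\sigma'')=\bar\rho(s)(\bar F-\bar F')(s),\qquad
\bar\rho\,|f-f'|\le|\sigma-\sigma''|+\rho\,|F-F'|. \tag{A.3}
$$

The first relation and $|F-F'|\le1$ imply $(\bar\rho+\zeta)|F-F'|\le2\zeta$.

For $n\ge-1$, let $J_n=\{s\ge0:2^{-n}<\bar\rho(s)+\zeta\le2^{1-n}\}$. Then $\int_{J_n}\rho\le2^{1-n}$. The tail integral of $\sigma+\sigma'$ is at most $\bar\rho+\bar\rho'\le2(\bar\rho+\zeta)$. Consequently,

$$
\int_{J_n}\rho\,|F-F'|\le4\zeta,\qquad\int_{J_n}(\sigma+\sigma')\le2^{2-n}. \tag{A.4}
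$$

The sets $J_n$ with $2^{1-n}\le1/T$ have total $\rho$-mass at most $1/T$. Summing (A.4) over the others and using (A.3) gives $\int\bar\rho\,|f-f'|\le K\zeta\log T+1/T$.

Let $\ell_t$, $e_t$, and $X_t$ be the $\mathfrak m_t$-integrals of $\ell$, $e$, and $\int\bar\rho\,|f-f'|$. Then $X=\sum_tX_t$, and

$$
X_t\le K(\ell_t+e_t)\log T+\|\mathfrak m_t\|/T. \tag{A.5}
$$

Since $\ell_t\le\min\{\mathscr E,\|\mathfrak m_t\|\}$, we have $\sum_t\ell_t\le K\mathscr E\log T+K/T$. It remains to bound $\sum_te_t$.

*Step 3: Finite $H$.* If $H$ divides $t-1$, the history determines $y_t$. Then $e=|\int\rho-\int\rho'|\le\ell$, so $e_t\le\ell_t$.

For any other $t$, compare the two joint laws of $a_{t-1}$, $S_{t-1}$, and the history before period $t-1$. Changing the demand law costs at most $2X_{t-1}$, and then changing $\rho$ costs at most $e_{t-1}$. A common kernel produces the next history and $a_t$ from these variables. Hence $e_t\le e_{t-1}+2X_{t-1}$.

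Iterating this and (A.5) at most $H-1$ times gives

$$
\sum_te_t\le(K\log T)^H\Big(\sum_t\ell_t+1/T\Big).
$$

*Step 4: $H=\infty$.* For a given history, let $v$ be the norm of the difference between the two laws of $y_t$, scaled in the same way as $\rho$ and $\rho'$. Below $d_0$ we have $\sigma=\rho$ and $\sigma'=\rho'$. Lemma A.2 therefore gives

$$
e\le\epsilon v+K_\epsilon\ell. \tag{A.6}
$$

The next history consists of the current one and a sale $s\ge d_0$. The measure $\mathfrak m_{t+1}$ has density $\sigma+\sigma'$ with respect to $d\mathfrak m_t\,ds$. Let $v_+(s)$ be the value of $v$ at this next history.

Under $M$, the unnormalized law of $x_{t+1}$ has an atom $\rho(s)\bar F(s)$ at zero and density $f(s)\rho(s+x)$ at $x>0$. The same holds with primes under $M'$, and both models apply the same map to obtain $y_{t+1}$. By (A.3),

$$
(\sigma+\sigma')\,v_+\le\big(|\rho-\rho'|+ef'+|\sigma-\sigma''|\big)+2\rho\,|F-F'| .
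$$

The term in parentheses integrates to at most $3\zeta$.

Fix $\tau\in(0,1)$. Use the subadditivity of $z\mapsto z^\tau$. Apply Hölder's inequality to the first term on the whole line, and to the second on each $J_n$. By (A.4),

$$
\int(\sigma+\sigma')\,v_+^\tau\,ds\le(3\zeta)^\tau+\sum_{n\ge-1}(2^{2-n})^{1-\tau}(8\zeta)^\tau\le K_\tau(\ell^\tau+e^\tau).
$$

Let $\hat e_t=\int e^\tau d\mathfrak m_t$ and $\hat\ell_t=\int\ell^\tau d\mathfrak m_t$. Combining the last display with (A.6) gives

$$
\hat e_{t+1}\le\epsilon^\tau K_\tau(\hat e_t+\hat\ell_t)+K_\epsilon^\tau\hat\ell_{t+1},\qquad\hat e_1=0.
$$

Choose $\epsilon$ so that $\epsilon^\tau K_\tau\le1/2$, and sum over $t$. All sums are finite by (2). Hölder's inequality gives $\hat\ell_t\le\|\mathfrak m_t\|^{1-\tau}\mathscr E^\tau$. Since $e\le1$, we obtain, with a larger $K_\tau$,

$$
\sum_te_t\le\sum_t\hat e_t\le K_\tau\mathscr E^\tau\le K_\tau T^{1-\tau}(\mathscr E+1/T).
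$$

As $\tau<1$ is arbitrary, (A.5) completes the proof. Q.E.D.

**Proof of Proposition 4.** Say that a nonnegative array $(Y_{ij})$ *decouples* if $\mathbb EY_{ii}\le\Lambda_T[(\mathbb EY_{ij}^2)^{1/2}+1/T]$. A sum of boundedly many such arrays decouples. So does any array that is independent of $j$.

*Step 1: Monotone arrays.* Let $\Psi_i$ be nondecreasing functions with values in $[0,2]$. Let $\varpi_j$ be measures of mass at most a constant $K_0$. We claim that $Y_{ij}=\int\Psi_i\,d\varpi_j$ decouples.

Set $\Psi_i(-\infty)=0$, and add mass at $-\infty$ to make $\varpi_j/K_0$ a probability measure. Let $z_j(u)$ be its nonincreasing quantile function. For each $u\in(0,1)$,

$$
Y_{ij}=K_0\int_0^1\Psi_i(z_j(u'))\,du'\ge K_0u\,\Psi_i(z_j(u)).
$$

Fix $u$, and put $\upsilon_i=\mathbb P(z_j(u)\ge z_i(u)\mid i)$. Then $\mathbb P(\upsilon_i\le x)\le x$, so $\mathbb E\min\{1/\upsilon_i,T\}\le1+\log T$. Monotonicity gives $\upsilon_i\Psi_i(z_i(u))^2\le\mathbb E[\Psi_i(z_j(u))^2\mid i]$. The Cauchy–Schwarz inequality on $\{\upsilon_i>1/T\}$ now yields

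$$
\mathbb E\,\Psi_i(z_i(u))\le\frac2T+\frac{\sqrt{1+\log T}}{K_0u}\,(\mathbb EY_{ij}^2)^{1/2}.
$$

Integrate over $u\ge1/T$, and use $\Psi_i\le2$ for smaller $u$. This proves the claim.

If $\mathscr P$ is finite, then $X(M_i,M;\pi_j)$ equals $|\xi_i-\xi|$ plus one monotone array for each price. The proposition follows in that case. Assume from now on that $\mathscr P$ is infinite.

*Step 2: Shifts.* Let $\delta_i=m_{M_i}-m_M$ and $Y^{(1)}_{ij}=\mathbb E_M^{\pi_j}\sum_{t\le N}|\delta_i(p_t)|$.

By Bernstein's theorem, a function analytic near a compact interval has polynomial approximations whose uniform error decays exponentially in the degree. Apply this to $g$. Since $m_M(p)-g(\alpha+\beta p)$ is constant in $p$, each $\delta_i$ is within $2/T$ of a polynomial $Q_i$ of degree at most $K\log T$.

Define the linear functionals $v_j(Q)=\mathbb E_M^{\pi_j}\sum_{t\le N}\operatorname{sign}(Q_j(p_t))\,Q(p_t)$. Then

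$$
Y^{(1)}_{ii}\le v_i(Q_i)+K/T,\qquad|v_j(Q_i)|\le Y^{(1)}_{ij}+K/T .
$$

The matrix with entries $\sqrt{\mathbb P(i)\mathbb P(j)}\,v_j(Q_i)$ has rank at most $K\log T$. Its trace is at most the square root of its rank times its Frobenius norm. So $Y^{(1)}$ decouples.

*Step 3: Shapes.* Let $f_i^c$ be the density of $D-m_{M_i}(p)$ under $M_i$, and let $f^c$ be the corresponding density under $M$. Neither depends on $p$. Put

$$
\Psi_i(z)=\int_{-\infty}^z|f_i^c-f^c|,\qquad Y^{(2)}_{ij}=\mathbb E_M^{\pi_j}\sum_{t\le N}\Psi_i\big(a_t-m_M(p_t)\big).
$$

Step 1 shows that $Y^{(2)}$ decouples. By Assumption 2,

$$
\Big|\int_0^a|f_{M_i,p}-f_{M,p}|-\Psi_i(a-m_M(p))\Big|\le L|\delta_i(p)| .
$$

Together with (A.2), this shows that $X(M_i,M;\pi_j)$ lies between two constant multiples of $|\xi_i-\xi|+Y^{(1)}_{ij}+Y^{(2)}_{ij}$. Hence it decouples. Q.E.D.

**Proof of Proposition 5.** Put $v_k(\mathbf M)=\eta Z_k(\gamma_{M_{t_k}}-\gamma_{M^*_{t_k}})$, so that $|v_k|\le K\eta$. Define

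$$
\mathscr W_k=\sum_{\mathbf M}\mu_1(\mathbf M)\prod_{l<k}e^{v_l(\mathbf M)}\Big(\frac{d\tilde P^{\pi_l}_{M_{t_l}}}{dP_l}\Big)^{1/2},
$$

where each likelihood ratio is evaluated at the observed episode. The normalized summands equal $\mu_k$.

The square root of a likelihood ratio has $P_k$-mean $1-d_H^2$. Use $\log z\le z-1$, $e^{v_k}\le1+v_k+K\eta^2$, and $e^{v_k}\ge1/K$. This gives

$$
\mathbb E\big[\log(\mathscr W_{k+1}/\mathscr W_k)\mid\text{past}\big]\le-\eta Z_k\mathscr G_k+K\eta^2-\mathscr D_k/K. \tag{A.7}
$$

To bound the final $\mathscr W$ from below, keep only the scenario $\mathbf M^\circ$ obtained by rounding the truth. It has at most $\mathscr C$ changes, so

$$
-\log\mu_1(\mathbf M^\circ)\le\mathscr N(\delta)+K(\mathscr C+1)\log T .
$$

Proposition 2 gives $|\gamma_{M_t^\circ}-\gamma_{M_t^*}|\le K(\delta+1/T)$. Hence $\sum_kv_k(\mathbf M^\circ)\ge-K(\eta^2T+T\delta^2+1)$.

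The logarithms of the likelihood factors have total expectation

$$
-\tfrac12\,\mathbb E\sum_k\mathrm{KL}\big(P_k\,\|\,\tilde P^{\pi_k}_{M^\circ_{t_k}}\big).
$$

The observations are functions of the variables $q_t$ and $\min\{D_t,y_{\max}\}$. By data processing and the chain rule, it suffices to add their conditional divergences over all periods.

Each $q_t$ contributes at most $K/T$. For the capped demand, the uniform replacement and the bound $f\le L$ make the likelihood ratio at most $KT$. If $dP/dQ\le V$, then $\mathrm{KL}(P\|Q)\le2(2+\log V)\,d_H^2(P,Q)$ (Yang and Barron 1998).

A period therefore contributes at most $K(\delta^2+1/T)\log T$ if no change has occurred since its episode began. Any other period contributes at most $K\log T$. By (2), there are at most $T+K$ periods in expectation, and at most $K\mathscr C$ of the second kind.

The expected total divergence is thus at most $K(T\delta^2+\mathscr C+1)\log T$. Summing (A.7) and comparing with this lower bound proves the proposition. Q.E.D.

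**Proof of Theorem 1.** Condition on the past at the start of episode $k$, and write $M^*=M^*_{t_k}$. For every $M$, Proposition 2 and $G_M(\pi_M)\le1/T$ give

$$
G_{M^*}(\pi_M)\le(\gamma_{M^*}-\gamma_M)\,n_M+1/T+KX(M,M^*;\pi_M).
$$

Average this over the sampling distribution of the policy. The first term on the right becomes exactly $Z_k\mathscr G_k$.

For the last term, apply Propositions 4 and 3. By (2), $\|P_M^\pi-\tilde P_M^\pi\|\le K/T$ and $\|P_k-P_{M^*}^{\pi_k}\|\le\vartheta_k$. The sampling distribution is also at most $K\mu_k$. Therefore

$$
\mathbb E\big[G_{M^*}(\pi_k)\mid\text{past}\big]\le Z_k\mathscr G_k+\Lambda_T\big(\sqrt{\mathscr D_k}+\vartheta_k+1/T\big).
$$

Now use $\Lambda_T\sqrt{\mathscr D_k}\le\mathscr D_k/(K\eta)+K\eta\Lambda_T^2$, with the constant $K$ from the left side of Proposition 5. Sum over the at most $T$ episodes. Proposition 5, (A.1), and Proposition 1 give the general bound.

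Parts (a) and (b) follow by substituting the entropy bounds of §2.2. Q.E.D.

**Proof of Proposition 6.** Take $\mathscr P=\{1\}$, $y_{\max}=1$, $y_{\min}=1-d$, and $\mathscr O=\{1-d,1\}$, with $d>0$ chosen below. Let $h=w=b=0$ and $c=\mathbb EU/4$. Call the two orders *small* and *large*. Throughout, $F$ is a demand distribution with a density $f$ and with $\bar F(1)\ge1/2$.

*Step 1: The advantage of a small order.* A large order gives $y=1$. A small order at stock $x$ gives $y(x)=\min\{1,x+1-d\}$. Let $V_F(y)=\mathbb E\min\{D,Uy\}$. The expected profit of a period, given $x_t$ and the order, is

$$
V_F(1)-c+\mathbb 1\{\text{small}\}\,A_F(x_t),\qquad\text{where } A_F(x)=cd-V_F(1)+V_F(y(x)). \tag{A.8}
$$

To account for counts, define

$$
B_F(y)=\mathbb E\,A_F^+\big((Uy-D)^+\big),\qquad
A_F^*(x)=A_F(x)+\mathbb 1\{H=2\}\big[B_F(y(x))-B_F(1)\big].
$$

Both $V_F$ and $B_F$ are nondecreasing and 1-Lipschitz. Also $V_F(1)-V_F(1-d)\ge\bar F(1)\,d\,\mathbb EU\ge2cd$. Hence

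$$
0\le cd-A_F^*(x)\le2(d-x)^+,\qquad cd\le-A_F^*(0)\le2d. \tag{A.9}
$$

The expectations defining $V_F$ and $B_F$ involve monotone functions of $D$ with variation at most 1. Integration by parts shows that $V_F$, $A_F$, $B_F$, and $A_F^*$ are Lipschitz in $F$ for the supremum norm.

Suppose the shelf held $y$ in period $t-1$ and was not then counted. Write $\phi=\phi_\xi$. For any measurable set $E$,

$$
\mathbb E\big[\mathbb 1\{S_{t-1}\in E\}\,A_F^*(x_t)\mid y_{t-1}=y\big]=\int_EW_F(s,y)\,ds,
$$

where

$$
W_F(s,y)=\frac1y\Big[\phi(s/y)\bar F(s)A_F^*(0)+f(s)\int_0^\infty A_F^*(x)\,\phi\big((s+x)/y\big)\,dx\Big]. \tag{A.10}
$$

The same identity holds given the complete past before the draws of period $t-1$.

*Step 2: Choosing $d$.* Let $\Gamma(u)=u\phi(u)/\mathbb P(U>u)$. This function is smooth and positive on $(0,1)$, and it tends to zero at zero. So $\Gamma'(s_0)>0$ for some $s_0\in(0,1)$.

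Let $R_F(s,y)$ be the integral in (A.10) divided by $\phi(s/y)$. By (A.9),

$$
R_F(s,y)=\frac{cds}{\Gamma(s/y)}-\int_0^d\big(cd-A_F^*(x)\big)\frac{\phi((s+x)/y)}{\phi(s/y)}\,dx .
$$

Consider $|s-s_0|\le d$ and $y\in[1-d,1]$ as $d\to0$. The first term and its $y$-derivative are bounded below by a positive multiple of $d$. The second term and its $y$-derivative are $O(d^2)$, uniformly in $F$.

We can therefore fix $d$ with $0<s_0-d$ and $s_0+d<1-d$ such that, on this region and for every $F$, the function $R_F$ increases in $y$ and is at least some $R_0>0$.

*Step 3: An interval of ties.* Let $I^+=[s_0-\iota,s_0+\iota]$ with $0<\iota\le d$, and let $I$ be its middle half. Take a smooth function $\chi$ with values in $[0,1]$, supported in $I^+$ and equal to 1 on $I$.

Consider continuous functions $z$ supported in $I^+$ with $0\le z\le2d/R_0$. Define $F_z$ by $\bar F_z(s)=\exp(-\int_0^sz)$ on $[0,1]$. Spread its remaining mass over $[2,3]$ according to a fixed density with a smooth square root. For small $\iota$, we have $\bar F_z(1)\ge1/2$.

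By (A.9), the map

$$
z\longmapsto\chi^2\,\frac{-A^*_{F_z}(0)}{R_{F_z}(\cdot,1)}
$$

sends this set of functions to itself. Since $\sup|F_z-F_{z'}|\le2\iota\sup|z-z'|$, the map is a contraction for small $\iota$. Let $F_0$ and $f_0$ correspond to its fixed point.

The function $R_{F_0}(\cdot,1)$ is smooth, so $\sqrt{f_0}\in C_c^\infty$ and $f_0>0$ on $I$. Assumption 1 holds with $d_0=s_0-d$ and $d_1=s_0+d$.

On $I^+$, the fixed-point equation reads $f_0R_{F_0}(\cdot,1)=-\chi^2\bar F_0A^*_{F_0}(0)$. Elsewhere on $[0,1]$, $f_0$ vanishes. Since $R_{F_0}$ increases in $y$, we conclude that

$$
W_{F_0}(s,y)\le0\ \text{ for all }s\text{ and }y\in[1-d,1],\qquad W_{F_0}(s,1)=0\ \text{ for }s\in I. \tag{A.11}
$$

*Step 4: The optimal profit under $f_0$.* Put $v_F=V_F(1)-c+B_F(1)/H$, with $1/\infty=0$. Call a period $t\ge2$ *blind* if it does not directly follow a count. By (A.11), every policy satisfies $\mathbb E[\mathbb 1\{\text{small}\}A^*_{F_0}(x_t)]\le0$ in each blind period.

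In a period that follows a count, the last term of (A.8) is at most $A_{F_0}^+(x_t)$. Its conditional mean, given the complete past before the draws of period $t-1$, is

$$
B_{F_0}(y_{t-1})=B_{F_0}(1)+\mathbb 1\{o_{t-1}\text{ small}\}\big[B_{F_0}(y(x_{t-1}))-B_{F_0}(1)\big].
$$

If $H=2$, assign the last term to the blind period $t-1$, which turns $A$ into $A^*$. If $H>2$, drop it, since it is nonpositive.

Every policy therefore earns at most $Tv_{F_0}+K$. Applying the renewal-reward theorem to the policies that repeat one plan gives $\gamma_0\le v_{F_0}$.

*Step 5: A policy for $f$.* Divide time into blocks of $H$ periods, or of two periods if $H=\infty$. Order large, with two exceptions.

- Directly after a count, order small if $A_F(x_t)>0$.
- In the second period of a block, order small if the previous order was large and the previous sale lies in $E=\{s\in I:f(s)>f_0(s)\}$.

The first order of a block is large with probability at least $1/2$. Indeed, $A_F(0)<0$, and the stock is zero whenever the preceding demand exceeds 1.

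By the accounting of Step 4, this policy earns at least $Tv_F-K$ plus one term for each block. That term is $\int_EW_F(s,1)\,ds$ multiplied by a probability in $[1/2,1]$.

Write $\omega_F=\sup|F-F_0|$. For $s\in I$, (A.11) and the Lipschitz dependence on $F$ give

$$
W_F(s,1)=\phi(s)\,(f-f_0)(s)\,R_F(s,1)+O(\omega_F).
$$

Finally, $R_F\ge R_0$, $\int_E(f-f_0)=\|f-f_0\|/2$, and $v_F\ge v_{F_0}-K\omega_F$. These facts give the stated bound. Q.E.D.

**Proof of Theorem 2.** *Parts (a) and (b).* Use the problem of Proposition 6. Choose the known parameter $\theta$ so that mean demand equals the mean of $f_0$.

Fix a nonzero $\psi\in C_c^\infty(0,1)$ with $|\psi|\le1$ and $\int\psi=\int u\psi(u)\,du=0$. Split $I$ into $n$ equal cells, and let $\psi_j$ be $\psi$ with its argument rescaled to cell $j$. For $\omega\in\{-1,1\}^n$ and $0<\varsigma\le\frac12\min_If_0$, define the demand density

$$
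f_\omega=f_0+\varsigma\sum_j\omega_j\psi_j .
$$

These densities have a common mean, are uniformly bounded, and satisfy Assumption 1 with common constants. Moreover, $\|f_\omega-f_0\|\ge\varsigma/K$ and $\sup|F_\omega-F_0|\le K\varsigma/n$. Proposition 6 gives

$$
\mathrm{OPT}(f_\omega)\ge T\gamma_0+T\varsigma\,(1/K-K/n)-K. \tag{A.12}
$$

Now draw $\omega$ uniformly. Given the complete past, $D_t$ has density

$$
f_t=f_0+\varsigma\sum_j\bar\omega_{j,t}\psi_j,\qquad\text{where }\bar\omega_{j,t}=\mathbb E[\omega_j\mid D_1,\dots,D_{t-1}].
$$

The quantity $\mathbb E|\bar\omega_{j,t}|$ is half the norm distance between the laws of past demands given $\omega_j=1$ and given $\omega_j=-1$. Flipping one sign has Kullback–Leibler divergence at most $K\varsigma^2/n$ per observation. Convexity and Pinsker's inequality give $\mathbb E|\bar\omega_{j,t}|\le K\sqrt{T\varsigma^2/n}$. Hence

$$
\mathbb E\|f_t-f_0\|\le K\varsigma\sqrt{T\varsigma^2/n}.
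$$

Let demand have density $f_0$ after period $T$. Apply Lemma A.1 to each episode, conditionally on its past, with $u=\Pi_t-\gamma_0$. Take the model $f_0$ as the first system and the mixture as the second. Under $f_0$, every plan has $\mathbb E\sum_{t\le N}(\Pi_t-\gamma_0)\le0$. So the profit of any policy, averaged over $\omega$, is at most

$$
T\gamma_0+KT\varsigma\sqrt{T\varsigma^2/n}+K .
$$

Comparing with (A.12), some $\omega$ has

$$
\Delta(T)\ge T\varsigma\Big(\frac1K-\frac Kn-K\sqrt{T\varsigma^2/n}\Big)-K .
$$

For (a), take $n=\lceil T^{1/(2r+1)}\rceil$ and $\varsigma=\epsilon n^{-r}$, where $\epsilon>0$ is a small constant. Then $T\varsigma^2/n\le\epsilon^2$. The perturbations have bounded $r$-Hölder norm and are supported where $f_\omega$ is bounded below. So the functions $\sqrt{f_\omega}$ have bounded $r$-Hölder norm, and the centered densities lie in Setting N$_r$. For large $T$, the regret is at least $T\varsigma/K$, as required.

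For (b), take $n=T$ and $\varsigma=\epsilon$.

*Part (c).* This is a standard two-point argument. Let $y_{\min}=0.9$, $y_{\max}=1$, $\mathscr O=\{1\}$, and $h=w=b=0$. Then $y_t=1$ in every period. Let $g$ be the identity, and let $f$ be a mean-zero density on $[-0.1,0.1]$ with a smooth square root.

Put $V(m)=\mathbb E\min\{m+\varepsilon,U\}$. Its derivative is bounded below by a positive constant on $[0.2,0.5]$. Choose prices $p_1<p_2$ with $p_1V(0.5)=p_2V(0.3)$.

Use $\bar C+1$ segments of length $n=\lfloor T/(\bar C+1)\rfloor$, and extend the last one to period $T$. In each segment, mean demand is $0.5$ at $p_1$ and $0.3\pm\epsilon/\sqrt n$ at $p_2$. The signs are independent and uniform, and $\epsilon\le0.1$. Assumption 1 holds with $d_0=0.1$ and $d_1=0.7$.

The sign determines the better price, and the other price loses at least $\epsilon/(K\sqrt n)$ per period. Since $\sqrt f$ is Lipschitz, the two laws of $n$ demand draws at $p_2$ have squared Hellinger distance at most $K\epsilon^2$.

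For small $\epsilon$, every policy therefore chooses the worse price with probability at least $1/4$ in each of the first $n$ periods of a segment. These periods make up at least half of the horizon. The regret, averaged over the signs, is at least $T/(K\sqrt n)\ge\sqrt{(\bar C+1)T}/K$. Q.E.D.
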